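# NONSTATIONARY LIMIT POINTS OF AN INEXACT SEQUENTIAL QUADRATIC OPTIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact sequential quadratic optimization algorithm of Curtis, Johnson, Robinson, and Wächter when its penalty parameter and constraint violation both vanish. In this case stationarity has been proved only along the iterations that reduce the parameter. We show that this restriction is necessary. For any algorithmic constants, initial penalty parameter, and bound on the Hessian approximations, we construct a problem with two variables, a linear objective, and one $C^\infty$ inequality constraint on which every run started in a fixed rectangle has uncountably many strictly feasible, nonstationary limit points. A nonstationary limit point persists under arbitrary additional reductions of the parameter at infeasible iterates. Conversely, we remove the restriction for bounded runs on problems with $m$ analytic equality and $\bar m$ analytic inequality constraints, provided that the forcing constant satisfies $\kappa^2(4m+\bar m)<1$. For one inequality this condition is automatic.

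**Key words.** nonlinear optimization, sequential quadratic optimization, penalty parameter, global convergence, counterexample, Łojasiewicz inequality

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction.

We examine how far the global convergence theory of the inexact sequential quadratic optimization (iSQO) algorithm in [6] can be strengthened. The algorithm addresses the problem

$$\text{(NLP)}\qquad \min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\ \ \bar c(x)\le0,$$

with $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $\bar c:\mathbb R^n\to\mathbb R^{\bar m}$. It uses approximate solutions of quadratic subproblems (QPs) to decrease

$$\phi(x,\mu):=\mu f(x)+v(x),\qquad v(x):=\|c(x)\|_1+\|[\bar c(x)]^+\|_1,$$

for a nonincreasing sequence of penalty parameters $\mu_k>0$.

The main theorem of [6] has three outcomes. In the first two, *every* limit point is a Karush–Kuhn–Tucker (KKT) point or an infeasible stationary point of $v$. In the third, $\mu_k\to0$ and all limit points are feasible, but the Fritz John (FJ) conditions are established only for limits along

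$$K_\mu:=\{k:\mu_{k+1}<\mu_k\}.$$

One might expect the other limit points to be FJ points as well, since the steps tend to zero, a shifted penalty function decreases monotonically, and the stationarity residual vanishes along the whole sequence.

We show that this expectation is false, and that the failure does not depend on an unfavorable choice of steps. Once the constants, $\mu_0$, and a bound on the Hessian approximations are fixed, our example defeats every run from a rectangle of starting points, with any permitted QP solver (Corollary 3.5). The iterates come arbitrarily close to the global minimizers, and each time they return to the interior of the feasible set. A nonstationary limit point is in fact forced by four properties of the iteration (Theorem 3.4). These allow arbitrary reductions of $\mu_k$ at infeasible iterates, but none at feasible ones.

The constraint in the example is $C^\infty$, and this cannot be improved to real analytic. For analytic constraints, bounded iterates, and a forcing constant with $\kappa^2(4m+\bar m)<1$, we prove that the third outcome does extend to all limit points (Theorem 3.9). No constraint qualification is needed, and the objective need not be analytic.

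Conclusions with a similar degenerate alternative are known for related methods [3, 4]. In the recent analysis [9], that alternative provides one limit point that is infeasible stationary or violates the Mangasarian–Fromovitz constraint qualification (MFCQ). The earlier counterexamples known to us concern different phenomena. Chamberlain's cycling [5] exploits merit function weights that are not monotone, and the interior-point iterates of Wächter and Biegler [12] approach infeasible points. The idea of guiding a descent method along a groove of a flat function comes from classical examples of nonconvergent gradient trajectories [1, 10]. There, as in the recent examples for variable smoothing in [11], all limit points are stationary. Our positive result uses the Łojasiewicz technique [1, 8], which has been applied to SQO methods under qualification conditions [2] and to a quadratic penalty method with suitably chosen parameters [13].

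In section 2, we extract the properties of the algorithm that we need and describe the example. In section 3, we analyze the example and then treat analytic constraints. Section 4 contains concluding remarks.

*Notation.* We write $g:=\nabla f$, $h:=(c,\bar c)$, and $Y:=[-1,1]^m\times[0,1]^{\bar m}$. The columns of $\nabla h$ are the constraint gradients. Subscripts indicate evaluation at an iterate, superscripts on vectors indicate components, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes a positive constant, independent of the iteration, whose value may change between occurrences.

## 2. Algorithm and problem descriptions.

### 2.1. The iSQO algorithm.

By iSQO we mean Algorithm 2 of [6]. The constants that enter our estimates are $\theta>0$ and $\kappa,\epsilon,\beta,\gamma,\eta\in(0,1)$. Define

$$l_k(d,\mu):=\mu(f_k+g_k^\top d)+\|c_k+\nabla c_k^\top d\|_1+\|[\bar c_k+\nabla\bar c_k^\top d]^+\|_1$$

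and $\Delta l_k(d,\mu):=l_k(0,\mu)-l_k(d,\mu)$. For $q\in\mathbb R^{m+\bar m}$, let $y_*^i(q)$ be the right endpoint of the $i$th factor of $Y$ if $q^i\ge0$, and its left endpoint otherwise. Put

$$\pi^i(q,y):=\min\{|q^i|,\,|y^i-y^i_*(q)|\},\qquad 
\rho_k(d,y,\mu,H):=\begin{bmatrix}\mu g_k+Hd+\nabla h_k\,y\\ \pi(h_k+\nabla h_k^\top d,\,y)\end{bmatrix}.$$

This is the residual of [6] with some zero entries deleted. The algorithm maintains multipliers $y_k',y_k''\in Y$, and we set

$$r_k:=\|\rho_k(0,y_k',\mu_k,0)\|.$$

It also ensures that $\|\rho_k(0,y_k'',0,0)\|\le v_k$ [6, (2.16)]. With this bound substituted into its termination tests, each of its iterations satisfies one of the following descriptions; see [6, section 2.2 and Lemmas 3.11 and 3.13].

*Scenarios 1 and 6.* Here $v_k>0$, the penalty parameter is reduced, and $(x_k,y_k')$ is unchanged.

*Scenario 5.* Here $(x_k,\mu_k)$ is unchanged and $r_{k+1}\le\kappa r_k$.

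*Scenarios 2, 3, and 4.* A direction $d_k\ne0$ is formed as a convex combination of a penalty step $d_k'$ and a feasibility step $d_k''$, computed with Hessian approximations $H_k'$ and $H_k''$. The penalty step satisfies

$$\|\rho_k(d_k',y_{k+1}',\mu_k,H_k')\|\le\kappa\max\{r_k,v_k\},\qquad \Delta l_k(d_k',\mu_k)\ge\theta\|d_k'\|^2>0.\tag{2.1}$$

Let $M_k:=\max\{\Delta l_k(d_k',\mu_k),\Delta l_k(d_k'',0)\}$. In Scenario 2, $d_k''=0$ and $M_k\ge\epsilon v_k$. In Scenarios 3 and 4, the feasibility QP supplies $y\in Y$ with

$$\|\rho_k(d_k'',y,0,H_k'')\|\le\kappa v_k,\qquad M_k\ge\theta\|d_k''\|^2.\tag{2.2}$$

In Scenarios 2 and 3, we have $d_k=d_k'$, $\mu_{k+1}=\mu_k$, and $\Delta l_k(d_k',\mu_k)\ge\epsilon\Delta l_k(d_k'',0)$. In Scenario 4 the last inequality fails, and $d_k$ and $\mu_{k+1}\in(0,\mu_k]$ satisfy $\Delta l_k(d_k,\mu_{k+1})\ge\beta\epsilon\Delta l_k(d_k'',0)$. In all three, $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest member of $\{1,\gamma,\gamma^2,\dots\}$ that decreases $\phi(\cdot,\mu_{k+1})$ by at least $\eta\alpha_k\Delta l_k(d_k,\mu_{k+1})$.

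All runs in this paper are subject to the following assumption.

**Assumption 2.1.** *The QP solver meets the requirements of* [6, Assumptions 3.2 and 3.3]*, under which it can always pass the termination tests. All Hessian approximations have norm at most $\Lambda$. The derivatives $g$ and $\nabla h$ are bounded and Lipschitz continuous on an open convex set containing $\{x_k\}$ and $\{x_k+d_k\}$.*

A run either stops at a KKT or infeasible stationary point, or it is infinite [6, Theorem 3.14]. We use the following form of [6, Lemma 3.23 and Theorem 3.29].

**Theorem 2.2** ([6]). *In a bounded infinite run, $r_k\to0$ and one of the following holds.*

(a) *The sequence $\{\mu_k\}$ is eventually constant, and each limit point is a KKT point or an infeasible stationary point.*

(b) *$\mu_k\to0$, and each limit point is an infeasible stationary point.*

(c) *$\mu_k\to0$, each limit point is feasible, and each limit point of $\{x_k\}_{k\in K_\mu}$ is an FJ point that violates the MFCQ.*

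We now isolate the four properties on which the example depends. Let

$$p_k:=x_{k+1}-x_k,\qquad D_k:=\phi(x_k,\mu_{k+1})-\phi(x_{k+1},\mu_{k+1}).$$

**Definition 2.3.** *Given $\kappa\in(0,1)$ and $B\ge1$, a finite or infinite sequence $\{(x_k,y_k',\mu_k)\}\subset\mathbb R^n\times Y\times(0,\infty)$ is* admissible *if every iteration satisfies the following.*

(P1) $\|p_k\|^2\le B^2D_k$.

(P2) *$\mu_{k+1}\le\mu_k$, with equality if $v_k=0$.*

(P3) *With $e_k:=(\mu_k-\mu_{k+1})\|g_k\|$,*

$$r_{k+1}\le\begin{cases}\kappa\max\{r_k,v_k\}+B\sqrt{D_k}+e_k&\text{if }p_k\ne0,\\ \kappa r_k&\text{if }p_k=0\text{ and }\mu_{k+1}=\mu_k,\\ r_k+e_k&\text{otherwise.}\end{cases}$$

(P4) *If $(m,\bar m)=(0,1)$, $p_k\ne0$, $0<v_k\le\frac12$, and $\|\nabla h_k\|\ge4v_k$, then*

$$B\sqrt{D_k}\ge\min\{\sqrt{v_k},\|\nabla h_k\|\}.$$

An iteration that only lowers $\mu_k$ at an infeasible point, by any amount, satisfies all four properties.

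**Lemma 2.4.** *Every run of iSQO is admissible. The constant $B$ depends only on the algorithmic constants, $\Lambda$, $m+\bar m$, and upper bounds for $\|\nabla h\|$ and for the Lipschitz constants of $\nabla h$ and $\mu_0g$.*

*Proof.* The claim is immediate in Scenarios 1, 5, and 6. In the others,

$$\theta\max\{\|d_k'\|^2,\|d_k''\|^2,\|d_k\|^2\}\le M_k\le\Delta l_k(d_k,\mu_{k+1})/(\beta\epsilon).$$

By Taylor's theorem and convexity of $l_k$, a step-size $\alpha\in(0,1]$ decreases $\phi(\cdot,\mu_{k+1})$ by at least $\alpha\Delta l_k(d_k,\mu_{k+1})-C\alpha^2\|d_k\|^2$. Hence $\alpha_k$ is bounded away from zero, and

$$M_k\le CD_k.\tag{2.3}$$

This gives (P1). Property (P2) holds because $v_k\ge\Delta l_k(d_k'',0)>0$ in Scenario 4. Since $\pi(\cdot,y)$ is 1-Lipschitz,

$$r_{k+1}\le\|\rho_k(d_k',y_{k+1}',\mu_k,H_k')\|+C(\|p_k\|+\|d_k'\|)+e_k,$$

so (2.1) and (2.3) give (P3).

Now assume the hypotheses of (P4). In Scenario 2, $M_k\ge\epsilon v_k$. In Scenarios 3 and 4, let $q:=h_k+\nabla h_k^\top d_k''$. If $q\le\kappa v_k$, then $M_k\ge(1-\kappa)v_k$. Otherwise (2.2) yields $y\ge1-\kappa v_k\ge\frac12$, and therefore

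$$\Lambda\|d_k''\|\ge\tfrac12\|\nabla h_k\|-v_k\ge\tfrac14\|\nabla h_k\|.$$

In each case (P4) follows from (2.3). ∎

The next estimate converts decrease in the penalty function into a bound on path length. Both of our main results rely on it.

**Lemma 2.5.** *Consider an admissible sequence with $\|g_k\|\le\bar g$, and put $E_k:=r_k+\bar g\mu_k$ and $A:=3B^2/(1-\kappa)$. Let $P>0$ satisfy $P\ge v_k$. If $p_k=0$, or $r_k\ge P$, or $B\sqrt{D_k}\ge P$, then*

$$\|p_k\|+E_{k+1}-E_k\le AD_k/P.$$

*Proof.* If $p_k=0$, then $E_{k+1}\le E_k$. Otherwise let $q:=B\sqrt{D_k}$. By (P1) and (P3), the left-hand side is at most $2q+\kappa\max\{r_k,v_k\}-r_k$. If $r_k\ge P$, this is at most $2q-(1-\kappa)P\le q^2/((1-\kappa)P)$. If $q\ge P$, it is at most $3q\le3q^2/P$. ∎

### 2.2. A problem with one smooth constraint.

The feasible set will be a rectangle together with an arc that joins its lower right corner to the middle of its top edge. Infinitely many narrow infeasible channels run beside the bottom edge and the arc. They are separated by ridges of $v$, and $v$ decreases along each of them. The iterates descend through the rectangle, overshoot its bottom edge, and are caught in a channel that carries them back to the top.

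Fix $\kappa$ and $B$. Write $x=(u,z)\in\mathbb R^2$, and let

$$f(x):=z,\qquad L:=13A+8,\qquad Q:=[-L,L]\times[0,2],\qquad U:=[-1,1]\times[1,2].$$

Choose $T>L+2$ and an injective $C^\infty$ unit-speed curve $\Gamma:[-L-2,T+\frac32]\to\{z\ge0\}$ such that

$$\Gamma(t)=(t,0)\ \text{ for }t\le L+1,\qquad \Gamma(t)=(0,T+2-t)\ \text{ for }t\ge T-1,$$

and $\Gamma(t)\notin Q$ for $L<t<T$. Let $N(t)$ be $\Gamma'(t)$ turned clockwise through a right angle. For a sufficiently small $s_1\in(0,\frac14)$, the map

$$\Psi(t,s):=\Gamma(t)+sN(t),\qquad |s|\le2s_1,$$

is an embedding, and $\Psi(t,s)\notin Q$ for $L<t<T$. We use $(t,s)$ as coordinates on its image. Their gradients are bounded, nonzero, and orthogonal, and $\nabla s=N(t)$. Define

$$\mathcal T:=\Psi([-L,T]\times[0,s_1]),\qquad \mathcal F:=\Psi([-L,L]\times(0,s_1]),\qquad \mathcal S:=Q\cup\mathcal T.$$

On the strip $\mathcal F$ beneath the rectangle, $(t,s)=(u,-z)$.

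Let $W(s):=e^{-1/s}$ for $s>0$ and $W(s):=0$ otherwise. Choose $C^\infty$ functions as follows.

- The function $a$ is supported in $[-L-1,T+1]$, is nonnegative for $t\le T$, and is nonpositive for $t\ge T$. It satisfies $a'<0$ on $[-L,T]$, equals $2e^{L-t}$ on $[-L,L]$, and equals $T-t$ on $[T-1,T+\frac12]$.
- The function $w\ge0$ is supported in $[0,2s_1)$, and $w(s)=W(s)\,(2+\sin(s^{-2}))$ on $(0,s_1]$.
- The function $b_1\ge0$ is positive exactly on $(-L,L)$ and equals $1$ on $[1-L,L-1]$.
- The function $b_2\ge0$ is positive exactly on $(0,2)$, equals $W$ on $[0,\frac14]$, and is nonincreasing on $[\frac32,2]$.
- The function $b_3:\mathbb R^2\to[0,\infty)$ vanishes exactly on $\mathcal S$ and is constant outside some disk.

The product $a(t)w(s)$, extended by zero, is $C^\infty$ on $\mathbb R^2$. Our problem is

$$\min_x\ z\quad\text{s.t.}\quad h(x):=\omega\,\big[a(t)w(s)-b_1(u)b_2(z)+b_3(x)\big]\le0,\tag{2.4}$$

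where $\omega\in(0,1]$ is so small that $|h|$, $\|\nabla h\|$, and $\|\nabla^2h\|$ are at most $\frac12$ everywhere. Because of this normalization, the constant $B$ in Lemma 2.4 can be fixed before $h$ is constructed.

**Lemma 2.6.** *The feasible set of* (2.4) *is $Q\cup\Gamma([L,T])$, the optimal value is $0$, and $h<0$ in the interior of $Q$. The set $\mathcal S$ contains no KKT point and no infeasible stationary point. No interior point of $Q$, and no point of $\mathcal T$ with $s>0$, is an FJ point.*

*Proof.* By construction,

$$h=\omega a(t)w(s)\ \text{ on }\mathcal T,\qquad h=\omega\big[a(T+2-z)w(-u)-b_1(u)b_2(z)\big]\ \text{ on }Q.\tag{2.5}$$

Outside $Q$, both $aw$ and $b_3$ are nonnegative and $b_1b_2=0$. This proves the first sentence.

At infeasible points of $\mathcal S$ we have $\partial h/\partial t<0$. At feasible points with $h=0$, the gradient $\nabla h$ is either zero or, on the top edge of $Q$, equal to $\omega w(-u)g$. None of these points is a KKT point, and those with $\nabla h\ne0$ are not FJ points. The latter include the points of $\mathcal T$ with $t=T$ and $s>0$. Finally, in the interior of $Q$ the constraint is inactive and $g\neq0$. ∎

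## 3. Convergence analysis.

### 3.1. Nonstationary limit points.

In this subsection, $(t_k,s_k)$ and $(u_k,z_k)$ denote the coordinates of $x_k$, and we write $s_{\max}$ for the width $s_1$ fixed in section 2.2. We consider an admissible sequence for (2.4) with $x_0\in U$ and $\mu_0\le\bar\mu$. We first choose $\hat s\in(0,s_{\max}/2)$, and then $\bar\mu\in(0,\frac12]$, small enough for the finitely many estimates below. These choices, and the constants $C$, depend only on $\kappa$, $B$, and $h$.

Put $G:=48\omega a(-L)$. At points of $\mathcal T$ with $s>0$,

$$v\le GW(s)/16,\qquad\|\nabla h\|\le Cs^{-3}W(s),\qquad\|\nabla^2h\|\le Cs^{-6}W(s).\tag{3.1}$$

Since $a(t)\ge\min\{1,T-t\}$ there, it follows that

$$\|\nabla h\|^2\le v\quad\text{if }0<s\le2\hat s\text{ and }t\le T-\tfrac12s^{5/2}.\tag{3.2}$$

As in [6, Lemma 3.19], (P1) and (P2) give a monotonicity property. If $k<k'$ and $z_k,\dots,z_{k'}\ge\underline z$, then

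$$\mu_{k'}(z_{k'}-\underline z)+v_{k'}+\sum_{j=k}^{k'-1}D_j\le\mu_{k+1}(z_k-\underline z)+v_k.\tag{3.3}$$

Suppose that $x_0,\dots,x_k\in\mathcal S$. Taking $\underline z=-1$ gives $v_k\le3\mu_0$. Also, $\|p_k\|^2\le B^2(v_k+\mu_0\|p_k\|)$, and $v\ge\omega W(s)$ on $\mathcal F$. For small $\bar\mu$, we conclude that

$$\|p_k\|\le\hat s,\qquad\text{and}\qquad s_k\le\hat s\ \text{ if }x_k\in\mathcal F.\tag{3.4}$$

Call iteration $k$ *weak* if $x_k\in\mathcal T$, $0<s_k\le2\hat s$, and

$$\mu_{k+1}(z_k-z_{k+1})\le3GW(s_k)\|p_k\|.$$

Such a step gains little from the objective. We first show that it cannot cross a ridge.

**Lemma 3.1.** *A weak iteration has $\|p_k\|\le s_k^{10}$. Moreover, for each $\bar s\in(0,\hat s]$ there are $s^-\in[\bar s-5\bar s^3,\bar s]$ and $s^+\in[\bar s,\bar s+5\bar s^3]$ such that every weak iteration with $1-L\le t_k\le T-\frac12s_k^{5/2}$ satisfies*

$$s_k\ge s^-\ \Longrightarrow\ s_{k+1}\ge s^-,\qquad\qquad s_k\le s^+\ \Longrightarrow\ s_{k+1}\le s^+.$$

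*Proof.* Write $W_k:=W(s_k)$. By (P1), $\|p_k\|^2\le B^2(v_k+3GW_k\|p_k\|)$, so $\|p_k\|\le C\sqrt{W_k}\le s_k^{10}$. In particular, $|s_{k+1}-s_k|\le s_k^{10}$.

Next, observe that

$$w'(s)=W(s)\big[s^{-2}(2+\sin(s^{-2}))-2s^{-3}\cos(s^{-2})\big].$$

On each of the two intervals in the statement, $s^{-2}$ varies by $10+o(1)>2\pi+1.4$ as $\bar s\to0$. Since $\cos0.7>\frac34$, they contain closed subintervals $I^-$ and $I^+$, respectively, of length at least $\bar s^3/2$ such that

$$w'(s)\le-s^{-3}W(s)\ \text{ on }I^-,\qquad w'(s)\ge s^{-3}W(s)\ \text{ on }I^+.$$

Let $s^-:=\min I^-$ and $s^+:=\max I^+$. A weak step is too short to jump over either interval. It therefore suffices to show that

$$w'(s_k)(s_{k+1}-s_k)<0\quad\text{if }s_k\in I^-\cup I^+\text{ and }p_k\ne0.\tag{3.5}$$

In this situation,

$$S:=\omega a(t_k)|w'(s_k)|\ge\tfrac12\omega s_k^{-1/2}W_k.$$

Thus $\|\nabla h_k\|\ge S\ge4v_k$, and (P1), (P4), and (3.2) give $B^2D_k\ge S\|p_k\|$. On the other hand, the segment from $x_k$ to $x_{k+1}$ lies in $\mathcal T$, and $W(s)\le2W_k$ along it. Taylor's theorem, (3.1), and $\|p_k\|\le s_k^{10}$ yield

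$$D_k\le3GW_k\|p_k\|+h_k-h_{k+1}\le-\omega a(t_k)w'(s_k)(s_{k+1}-s_k)+CW_k\|p_k\|.$$

For small $\hat s$ we have $CW_k<S/B^2$, which proves (3.5). ∎

We now follow the iterates from $U$ until the penalty parameter is at most a fixed multiple of the violation. The essential point is that their horizontal drift is bounded independently of how the parameter is reduced.

**Lemma 3.2.** *Suppose that $x_0,\dots,x_i\in\mathcal S$ and $x_i\in U$. Let $j$ be the first index after $i$ with $z_j<0$, and let $\ell\ge j$ be the first index with $\mu_{\ell+1}\le GW(-z_\ell)$. An index that does not exist is taken to be $\infty$. Then, for $i\le k\le\ell$,*

$$|u_k|\le L-5,\qquad x_k\in Q\ \text{ if }k<j,\qquad x_k\in\mathcal F\text{ and }s_k\ge s_j/2\ \text{ if }k\ge j.$$

*If the sequence is infinite, then $j<\infty$.*

*Proof.* Suppose that the assertions hold for $i\le k\le\bar k$, where $\bar k<\ell$ and $x_{\bar k+1}$ exists. We apply Lemma 2.5, with $\bar g=1$, to each of these iterations.

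*Case 1: $j\le k\le\bar k$.* A step from $\mathcal F$ that increases $z$ is weak. Hence (3.4) and Lemma 3.1 show that

$$-z_{k''}\ge s_{k'}-5s_{k'}^3\quad\text{for }j\le k'<k''\le\bar k+1.\tag{3.6}$$

For $j\le k'\le k$, it follows that $W(s_{k'})\le2W(s_k)$. Since $k<\ell$, we obtain

$$v_{k'}\le GW(s_k)/8<\mu_{k+1}/8.\tag{3.7}$$

Take $P:=\mu_{k+1}/2$, so that $P\ge4v_k$. If $r_k<P$, then the inequality $r_k\ge\mu_k-\|\nabla h_k\|$ implies $\|\nabla h_k\|\ge P$. In that event, (P4) and (3.2) give $p_k=0$ or $B\sqrt{D_k}\ge P$. Thus Lemma 2.5 applies with this $P$.

*Case 2: $i\le k<j$.* Here $v_k=0$, $\mu_{k+1}=\mu_i=:\mu$, and

$$0\le D_k\le\mu(z_k-z_{k+1}).$$

Together with (P1), this gives $D_k\le B^2\mu^2$. If $r_k\ge\mu/2$, we again take $P:=\mu_{k+1}/2$.

Call $k$ *exceptional* if $r_k<\mu/2$. Then $y_k'\,\partial_zh_k<-\mu/2$, so $y_k'>\mu/2$ and $\partial_zh_k<-\mu/2$. Since $r_k\ge\min\{|h_k|,y_k'\}$, we also have $|h_k|\le r_k<\mu/2$. By (2.5), $\partial_zh\ge0$ for $z\in[\frac32,2]$, while $|h|>\bar\mu$ for $z\in[\frac14,\frac32]$ and $|u|\le L-1$. Consequently $0<z_k<\frac14$, and

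$$r_k\ge\omega W(z_k),\qquad \mu<2\omega z_k^{-2}W(z_k)\le Cz_k^4.\tag{3.8}$$

For an exceptional index we take $P:=\omega W(z_k)$.

If there are exceptional indices in $[i,\bar k]$, let $z_*$ be the height at the last one. For the others, the intervals $[z_{k+1},z_k]$ lie in $[z_*,\frac14]$ and have disjoint interiors. Moreover, $e^{1/z}\le-2\frac{d}{dz}(z^2e^{1/z})$ on $(0,\frac14]$. Using (3.8), we find that

$$\sum_{k\text{ exceptional}}\frac{D_k}{\omega W(z_k)}\le\frac\mu\omega\int_{z_*}^{1/4}e^{1/z}\,dz+\frac{B^2\mu^2}{\omega W(z_*)}\le\frac{2\mu z_*^2}{\omega W(z_*)}+\frac{2B^2\mu}{z_*^2}\le4+C\sqrt\mu\le5.$$

We now combine the two cases. Summation by parts, $v_i=0$, (3.4), and (3.7) give

$$\sum_{k=i}^{\bar k}\frac{D_k}{\mu_{k+1}}\le z_i-z_{\bar k+1}+\sum_{k=i+1}^{\bar k}v_k\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big)\le3+\frac{\max_{i\le k\le\bar k}v_k}{\mu_{\bar k+1}}\le4.$$

Since $E_i\le2\mu+1\le2$, summing the inequalities from Lemma 2.5 yields

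$$\sum_{k=i}^{\bar k}\|p_k\|\le2+A(2\cdot4+5).$$

Hence $|u_{\bar k+1}|\le13A+3=L-5$. Furthermore, $z_{\bar k+1}\ge-2\hat s$ by (3.4). If $\bar k<j$, then $z_{\bar k+1}\le z_{\bar k}\le2$. Otherwise $-z_{\bar k+1}\ge s_j/2$ by (3.6). This completes the induction.

Finally, suppose that the sequence is infinite and $j=\infty$. Then $\sum_{k\ge i}D_k\le2\mu$, and (P3) gives $r_{k+1}\le\kappa r_k+B\sqrt{D_k}$. Thus $r_k\to0$. This is impossible, because each $k\ge i$ satisfies either $r_k\ge\mu/2$ or (3.8). ∎

From iteration $\ell$ on, the iterates are confined to a channel whose only exit is at the top of the rectangle.

**Lemma 3.3.** *In the setting of Lemma* 3.2*, suppose that $\ell<\infty$, and put $\bar s:=s_\ell$. If some iterate after $x_\ell$ lies outside*

$$\mathcal B:=\Psi\big([1-L,T)\times[\bar s-\bar s^2,\bar s+\bar s^2]\big),$$

*then the first such iterate lies in $U$.*

*Proof.* Let $\bar W:=W(\bar s)$. On $\mathcal B$ we have $\bar W/3\le W(s)\le3\bar W$. Since $\mu_{k+1}\le G\bar W$ for $k\ge\ell$, every such iteration with $x_k\in\mathcal B$ is weak and has $\|p_k\|\le2\bar s^{10}$.

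Lemma 3.1 keeps $s_{k+1}$ in $[s^-,s^+]$, and hence $x_{k+1}$ in $\mathcal B$, for as long as

$$2-L<t_k\le T-\bar s^{5/2}.$$

If this condition never fails, there is nothing to prove. Otherwise let $\bar k>\ell$ be the first index at which it fails.

Suppose that $t_{\bar k}\le2-L$. Since $t_\ell\ge5-L$, we have $a(t_{\bar k})\ge e^3a(t_\ell)$, so

$$v_{\bar k}\ge\omega e^3a(t_\ell)\bar W/3>6\omega a(t_\ell)\bar W.$$

But $z\ge-2\bar s$ on $\mathcal B$, so (3.3) gives $v_{\bar k}\le v_\ell+G\bar W\bar s\le4\omega a(t_\ell)\bar W$. This contradiction shows that

$$0<T-t_{\bar k}<\bar s^{5/2},\qquad|s_{\bar k}-\bar s|\le5\bar s^3.\tag{3.9}$$

The ridges disappear as $t$ approaches $T$, so we bound the remaining path length directly. Let $\mathcal R$ be the part of $\mathcal B$ with $t\ge T-\frac14$. On $\mathcal R$,

$$v=\omega(z-2)w(s),\qquad\|\nabla h\|\ge\omega w(s)\ge\max\{4v,\ \omega\bar W/3\}.$$

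For $k\ge\bar k$ with $x_k\in\mathcal R$, put $\Phi_k:=\mu_k(z_k-2)+v_k$. Then $0<\Phi_k\le Cv_k$, so (P1) and (P4) imply

$$\|p_k\|\min\{\sqrt{\Phi_k},\bar W\}\le CD_k.$$

If $x_{k+1}\in\mathcal R$ as well, then $D_k\le\Phi_k-\Phi_{k+1}$, and therefore

$$\|p_k\|\le C\Big(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}+\frac{\Phi_k-\Phi_{k+1}}{\bar W}\Big).$$

We have $\Phi_{\bar k}\le C\bar s^{5/2}\bar W$, and a step that leaves $\mathcal R$ has length at most $2\bar s^{10}$. The path from $x_{\bar k}$ to the first iterate outside $\mathcal R$ thus has length at most $C\bar s^{5/2}$. By (3.9), that iterate satisfies $|s-\bar s|<\bar s^2$ and $|z-2|<\frac14$. It must therefore have $z\le2$, which places it in $U$. ∎

We can now state the main result of this subsection.

**Theorem 3.4.** *Let $\kappa\in(0,1)$ and $B\ge1$, and construct* (2.4) *for these constants. There is $\bar\mu>0$ such that every admissible sequence with $x_0\in U$ and $\mu_0\le\bar\mu$ remains in $\mathcal S$. If the sequence is infinite, then one of the following holds.*

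(i) *The iterates eventually remain in a compact subset of $\mathcal T$ on which $s>0$.*

(ii) *For every $z\in(0,1)$, the sequence has a limit point $(u,z)$ in the interior of $Q$.*

*In either case, some limit point is neither an FJ point nor an infeasible stationary point.*

*Proof.* Apply Lemmas 3.2 and 3.3 alternately, beginning with $i=0$. They keep all iterates in $\mathcal S$. If the sequence is infinite and one of these stages never ends, then (i) holds.

Otherwise the iterates pass from $U$ to $\mathcal F$ infinitely often, each time with $|u_k|\le L-5$. By (3.3), $\sum_kD_k<\infty$, so $p_k\to0$. Each height $z\in(0,1)$ is therefore approached along these passages, and compactness gives (ii). The last assertion follows from Lemma 2.6. ∎

By the observation after Definition 2.3, the theorem still applies if iSQO is supplemented with arbitrary reductions of the penalty parameter at infeasible iterates. For the algorithm as published, alternative (i) can be excluded.

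**Corollary 3.5.** *Fix the constants of iSQO, the bound $\Lambda$, and $\mu_0>0$. There are $\sigma>0$ and $h\in C^\infty(\mathbb R^2)$ such that the problem*

$$\min\ \sigma z\quad\text{s.t.}\quad h(u,z)\le0$$

*has a compact feasible set and the following property. Every run of iSQO with $x_0\in U$ is infinite and bounded, and falls under Theorem* 2.2(c)*. Its limit points include a global minimizer and, for each $z\in(0,1)$, a point $(u,z)$ with $h(u,z)<0$. None of the latter points is an FJ point.*

*Proof.* Take $B$ from Lemma 2.4 for a linear objective and one constraint whose first and second derivatives are bounded by $\frac12$. Construct $h$ and $\bar\mu$ as above, and set $\sigma:=\bar\mu/\mu_0$. For any run, $\{(x_k,y_k',\sigma\mu_k)\}$ is admissible for (2.4), so the iterates remain in $\mathcal S$. By Lemma 2.6, the run cannot stop, and outcomes (a) and (b) of Theorem 2.2 are impossible. Outcome (c) supplies an FJ limit point, which rules out alternative (i). Thus (ii) holds. The set of limit points is compact, so it also contains a point of $Q$ with $z=0$. ∎

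The corollary covers exact as well as inexact QP solutions. It also covers the usual choices of Hessian. The convexification procedure in [6] adds a fixed matrix $\xi I$ only while the smallest eigenvalue is below $2\theta$. Hence $\Lambda=2+2\theta+\xi$ suffices when the matrices are initialized with either the exact Hessians or the identity.

### 3.2. Global convergence for analytic constraints.

We return to the general problem (NLP) and show that the behavior just described is impossible under the following assumption.

**Assumption 3.6.** *The functions $c$ and $\bar c$ are real analytic on $\mathbb R^n$, the run of iSQO is infinite and bounded, and*

$$\nu:=\kappa\sqrt{4m+\bar m}<1.$$

Inexact multipliers need not define a subgradient of $v$. We therefore need a Łojasiewicz inequality for all multipliers that are sufficiently correlated with the constraint values. Its proof is a curve selection argument of the usual kind; cf. [8].

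**Lemma 3.7.** *Let $h$ be real analytic, let $X$ be a closed ball, and let $\chi>0$. There are $\vartheta\in[\frac12,1)$ and $\bar v>0$ such that*

$$\|\nabla h(x)y\|\ge v(x)^\vartheta$$

*whenever $(x,y)\in X\times Y$, $0<v(x)\le\bar v$, and $y^\top h(x)\ge\chi v(x)$.*

*Proof.* We use three standard facts about globally subanalytic sets [7]: subsets of the line are finite unions of points and intervals, subanalytic selections exist, and bounded subanalytic curves have convergent Puiseux expansions.

The set $Z:=\{(x,y)\in X\times Y:y^\top h(x)\ge\chi v(x)\}$ is compact and subanalytic. If $v$ does not take arbitrarily small positive values on $Z$, the claim is vacuous. Otherwise, for each small $\lambda>0$, select subanalytically a minimizer of $\|\nabla h(x)y\|$ on $Z\cap\{v=\lambda\}$. After a substitution $\lambda=t^J$ with an integer $J\ge1$, the selected curve $(x(t),y(t))$ is analytic at $t=0$.

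Each product $y^i(t)h^i(x(t))$ is at most the violation of constraint $i$. These violations sum to $t^J$, and the products sum to at least $\chi t^J$. Hence

$$y^i(t)h^i(x(t))=\tau_it^J+o(t^J),\qquad\sum_i\tau_i\ge\chi.$$

Discard the indices with $h^i(x(t))\equiv0$, and let $J_i\ge0$ be the order of $h^i(x(t))$ at zero. If $\tau_i\ne0$, then $J_i\le J$ because $y$ is bounded. If $\tau_i>0$, then constraint $i$ is violated for small $t>0$, so $|h^i(x(t))|\le t^J$ and $J_i=J$. Thus $J_i\tau_i\ge J\tau_i$ for every $i$, and

$$t\,x'(t)^\top\nabla h(x(t))\,y(t)=\sum_iJ_i\tau_i\,t^J+o(t^J)\ge(J\chi+o(1))\,t^J.$$

Since $x'$ is bounded, the minimum value is at least $\lambda^{1-1/J}/C$. Any $\vartheta\in[\frac12,1)$ with $\vartheta>1-1/J$ now works for small $\bar v$. ∎

We use this inequality to bound the progress of each nonzero step from below.

**Lemma 3.8.** *Suppose that Assumption* 3.6 *holds and $v_k\to0$. There is $\vartheta\in[\frac12,1)$ such that, after enlarging $B$ if necessary,*

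$$B\sqrt{D_k}\ge v_k^\vartheta\quad\text{for all large }k\text{ with }p_k\ne0.$$

*Proof.* Take $\vartheta$ from Lemma 3.7, with $\chi:=(1-\nu)/2$ and a ball containing the iterates. By (2.3), it suffices to prove $M_k\ge v_k^{2\vartheta}/C$ for small $v_k>0$. Fix a small $\iota\in(0,\epsilon)$. The bound is clear if $M_k\ge\iota v_k$, so suppose that $M_k<\iota v_k$. Then Scenario 3 or 4 occurs, and (2.2) holds.

Put $q:=h_k+\nabla h_k^\top d_k''$. Obtain $\hat y\in Y$ from the multiplier $y$ in (2.2) by replacing $y^i$ with $y_*^i(q)$ whenever $|y^i-y_*^i(q)|\le|q^i|$. Then $\|\hat y-y\|\le\kappa v_k$, and hence

$$\|\nabla h_k\hat y\|\le C(\sqrt{M_k}+v_k).\tag{3.10}$$

Each component that was not replaced has $|q^i|=\pi^i(q,y)$. The factors of $Y$ have length $2$ for equalities and $1$ for inequalities, so the Cauchy–Schwarz inequality gives

$$l_k(d_k'',0)-\hat y^\top q=\sum_i|q^i|\,|y_*^i(q)-\hat y^i|\le\sqrt{4m+\bar m}\,\|\pi(q,y)\|\le\nu v_k.$$

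Since $l_k(d_k'',0)\ge v_k-M_k$, it follows for sufficiently small $\iota$ that

$$\hat y^\top h_k=\hat y^\top q-(\nabla h_k\hat y)^\top d_k''\ge(1-\nu)v_k-M_k-C(\sqrt{M_k}+v_k)\sqrt{M_k}\ge\chi v_k.$$

Lemma 3.7 and (3.10) now give $v_k^\vartheta\le C(\sqrt{M_k}+v_k)$. As $\vartheta<1$, the required bound follows for small $v_k$. ∎

The final ingredient is a merit function that is monotone along the run and, unlike $\phi$, retains the objective as $\mu_k\to0$.

**Theorem 3.9.** *Under Assumption* 3.6*, every limit point of $\{x_k\}$ is an FJ point or an infeasible stationary point. In particular, every feasible limit point that satisfies the MFCQ is a KKT point. In outcome* (c) *of Theorem* 2.2*, the sequence $\{f_k\}$ also converges.*

*Proof.* Only outcome (c) requires an argument. In that case $\mu_k$, $v_k$, and $r_k$ tend to zero. We consider only large $k$, so that $v_k\le1$ and Lemma 3.8 applies. Let $\bar g>0$ bound $\|g\|$ on the set in Assumption 2.1, put $K:=2\bar gB^2$, and define

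$$\Theta(v,\mu):=\int_0^vKq^{-\vartheta}\,dq+\int_v^\infty\big[Kq^{-\vartheta}-1/\mu\big]^+dq.$$

This function is nonnegative, is nondecreasing in $\mu$, and tends to zero with $(v,\mu)$. It is concave in $v$, and its derivative with respect to $v$ at $(v_k,\mu_{k+1})$ is

$$\lambda_k:=\min\{1/\mu_{k+1},\,Kv_k^{-\vartheta}\},$$

where $\lambda_k=1/\mu_{k+1}$ if $v_k=0$. With $V_k:=f_k+\Theta(v_k,\mu_k)$, we therefore have

$$V_{k+1}-V_k\le f_{k+1}-f_k+\lambda_k(v_{k+1}-v_k)=(1-\lambda_k\mu_{k+1})(f_{k+1}-f_k)-\lambda_kD_k.$$

The first term on the right vanishes if $\lambda_k=1/\mu_{k+1}$. Otherwise $0<1-\lambda_k\mu_{k+1}<1$, and (P1) and Lemma 3.8 give

$$|f_{k+1}-f_k|\le\bar g\|p_k\|\le\bar gB^2v_k^{-\vartheta}D_k=\tfrac12\lambda_kD_k.$$

In both cases $V_{k+1}\le V_k-\frac12\lambda_kD_k$. Since $\{V_k\}$ is bounded below and $V_k-f_k\to0$, the sequence $\{f_k\}$ converges and

$$\sum_k\lambda_kD_k<\infty.\tag{3.11}$$

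Suppose that a limit point $\bar x$ is not an FJ point. The set of FJ points is closed, so some closed ball $\mathcal V$ about $\bar x$, of radius $2\varrho>0$, contains none. By Theorem 2.2(c), $x_k\notin\mathcal V$ for all large $k\in K_\mu$.

There is also $\chi_0>0$ such that $r_k\ge\chi_0\mu_k$ for all large $k$ with $x_k\in\mathcal V$. Otherwise $r_k/\mu_k\to0$ along a subsequence that converges to a feasible point of $\mathcal V$. The multiplier of any inequality that is inactive at this point is eventually at most $r_k$. Dividing $(\mu_k,y_k')$ by its norm and passing to a further subsequence would then produce FJ multipliers there.

Take a large $i$ with $\|x_i-\bar x\|\le\varrho$. Since $K_\mu$ is infinite, there is a first $j>i$ with $x_j\notin\mathcal V$. For $i\le k<j$ we have $\mu_{k+1}=\mu_k$. Moreover, Lemma 2.5 applies with

$$P_k:=\max\{\chi_0\mu_k,\,v_k^\vartheta\}\ge v_k.$$

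Indeed, $r_k\ge P_k$ if the first term attains the maximum, and Lemma 3.8 applies otherwise. Since $1/P_k\le C\lambda_k$, summation gives

$$\varrho\le\sum_{k=i}^{j-1}\|p_k\|\le r_i+\bar g\mu_i+C\sum_{k\ge i}\lambda_kD_k.$$

By (3.11), the right-hand side tends to zero as $i\to\infty$, which is a contradiction. ∎

For one inequality constraint, $\nu=\kappa<1$. Corollary 3.5 and Theorem 3.9 thus apply to the same algorithmic constants, and no analytic constraint can replace the one in the example. If the feasibility QPs are solved with zero residual, then the proof of Lemma 3.8 holds with $\nu=0$, and Theorem 3.9 needs no restriction on $\kappa$.

## 4. Conclusion.

We have shown that the restriction to penalty-reducing iterations in the convergence theorem of [6] reflects the actual behavior of the algorithm. For given algorithmic constants, initial penalty parameter, and Hessian bound, one smooth constraint in the plane forces every run from a rectangle of starting points to accumulate at strictly feasible, nonstationary points. Neither more accurate QP solutions nor further penalty reductions at infeasible iterates can guarantee that all limit points are stationary. For bounded runs with analytic constraints, the restriction disappears when $\kappa^2(4m+\bar m)<1$ or the feasibility QPs are solved exactly.

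We do not claim that this bound on $\kappa$ is sharp. Our example also relies on (P2), so it does not cover methods that reduce the penalty parameter at feasible iterates.
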